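# Estimating Meshed Grid Topologies under AC Power Flow: When a Bounded Number of Voltage Snapshots Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphical-model methods estimate the lines of a distribution grid from its bus voltages. Their guarantees rest on linearized power flow, and their sample bounds grow with the number $n$ of buses. We remove both features for a wide class of meshed grids. We use the exact AC equations, with independent loads whose distributions are unknown. We assume bounded degree, comparable admittances, and bounded, individually small loads with comparable variances. We also assume accurate phasor readings at all buses and a loading condition that keeps voltages within 20% of nominal. Suppose the grid is planar, or has volume growth of exponent $d<4$. Then a polynomial-time algorithm finds the lines joining any given load bus to other load buses from $2m$ snapshots, except that lines on triangles may be missed. Its error probability is at most $Ce^{-cm}$, with constants independent of $n$. For such a grid without triangles, $O(\log(1/\epsilon))$ snapshots therefore leave at most $\epsilon n$ wrong lines, and this rate is optimal. The threshold $d=4$ is sharp: on a four-dimensional torus, every method needs $\Omega(\log n/\log\log n)$ snapshots to find half of the lines. For triangle-free grids of any geometry, under the same remaining assumptions, $O(\log n)$ snapshots give exact recovery.

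## I. Introduction

The lines in service in a distribution grid change whenever switches are operated, and few of them are metered. This has motivated methods that infer the topology from bus voltages alone. Deka, Backhaus and Chertkov [1] showed that, in a radial grid with independent loads and linear power flow, the voltages form a graphical model whose edges join buses at most two hops apart. They proposed to learn the tree by conditional independence tests on four buses at a time, with no knowledge of impedances or load distributions.

That work leaves two questions. First, its factorization requires the Jacobian determinant of the power flow map to separate, which is verified only for linear flow laws. Second, the size of each test is independent of the grid, but the number of samples needed is left open. This number matters because the data must be collected before the topology changes again.

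For general graphical models the usual answer is of order $\log n$, since each node must choose its neighbors among $n$ candidates. A grid has more structure. By Kirchhoff's law, a weighted sum of the voltage differences between a bus and its true neighbors is the current of a single load. A badly chosen set of neighbors picks up the fluctuations of many loads and is rejected quickly. The sample size is thus governed by how many wrong sets can imitate the right one. We show that this is a question about the geometry of the grid.

### A. Prior Work

Signs in the inverse covariance of voltages were used in [2] for radial grids with a constant $R/X$ ratio. The closest work to ours is [3], which extends the sign rule to triangle-free meshed grids. Its guarantees are asymptotic and concern the linear coupled model, with AC flows examined by simulation. Radial networks with lossless monotone flow laws are treated in [4], which lists losses, loops and sample complexity as open directions. For linear conservation laws with known injection covariance, [5] obtains sample bounds logarithmic in $n$. The number of operating points needed when currents are also measured is studied in [6]. The tutorial [7] surveys the area. We know of no earlier finite-sample guarantee for learning a meshed grid from voltages alone under the AC equations.

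Sparse Gaussian graphical models can be learned from $O(\log n)$ samples without condition number bounds [8], and this order is necessary [9]. For Ising models it remains necessary when a constant fraction of the edges may be wrong [10].

We borrow several ideas. The second stage of our algorithm combines the sparse regression of [8] with the sign rule of [3]. The fixed-point treatment of power flow follows [11]. Our planar cutoff function adapts circle-packing proofs of the separator theorem [12], [13]. The use of a few determining constraints comes from the scenario approach [14]. The role of dimension four is familiar from the membrane model [15].

### B. Contribution

All results use the exact AC equations and Assumptions 1–3 below. These bound the degrees, the ratios of admittances and of load variances, and the total loading. Loads need not have densities. The positive results also require each load, and each meter error, to be small.

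1. In planar grids, and in grids of growth exponent $d<4$, only polynomially many neighbor sets have a residual below a given level, whatever the size of the grid (Theorem 1).
2. In these grids, the neighborhood of every load bus is learned with error probability $Ce^{-cm}$, up to lines on triangles. For arbitrary geometry the bound is $Cn^{\Delta^2}e^{-cm}$, where $\Delta$ is the maximum degree (Theorem 2).
3. The exponential rate cannot be improved, and no bounded sample size suffices at $d=4$ (Theorem 3).

Section II describes the model, and Section III derives the statistics of AC voltages. Section IV counts candidate neighborhoods. Section V presents the algorithm and its guarantee. Section VI proves the lower bounds, and Section VII concludes.

## II. Distribution Grid: Structure and Power Flows

**Structure**: The grid is a connected simple graph $\mathcal G$ on buses $0,1,\dots,n$. Bus $0$ is the substation, and the others are load buses. As in [1], we seek the lines between load buses. Let $\mathcal A(b)$ be the set of load buses adjacent to $b$.

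We say that $\mathcal G$ has *growth exponent* $d$, with constant $\Gamma$, if at most $\Gamma r^d$ buses lie within $r$ hops of any bus, for all $r\ge1$. Buses of bounded density in the plane or in space, joined by lines of bounded length, give $d=2$ or $d=3$ even when lines cross. Planar grids, including radial ones, may grow exponentially.

**Assumption 1**: Every bus, including the substation, has degree at most $\Delta$. Every line admittance $y_{ab}$ lies in
$$\mathcal Y=\{y:\ \operatorname{Re}y\ge0,\ \operatorname{Im}y\le 0,\ 1\le \operatorname{Re}y-\operatorname{Im}y\le\kappa\}.$$

All $R/X$ ratios are allowed, and the lower bound $1$ only fixes the unit of power. For $y,y'\in\mathcal Y$,
$$|y|\le\kappa,\qquad \operatorname{Re}(e^{\mathrm i\pi/4}y)\ge 1/\sqrt2,\qquad \operatorname{Re}(y\bar y')\ge0. \tag{1}$$

Unmarked norms are Euclidean or spectral, and $\delta_a$ is the unit vector at bus $a$. Write $\|\nabla f\|^2=\sum_{(ab)}|f_a-f_b|^2$, summed over lines. The positive constants $c,C$ may change from line to line. They depend only on $\Delta$ and $\kappa$, and on $\Gamma,d$ when growth is assumed.

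**Power Flow Model**: Let $\mathcal L$ be the Laplacian with weights $y_{ab}$, and let $Y$ be its restriction to the load buses. By (1),
$$\|\nabla f\|^2\le\sqrt2\,|f^*\mathcal Lf|. \tag{2}$$
Hence $Y$ has an inverse $Z$, which is symmetric. With $V_0=1$, the voltages $V$, currents $I$ and complex injections $s$ obey the AC equations
$$I=Y(V-\mathbf 1),\qquad s_a=V_a\bar I_a\quad(1\le a\le n). \tag{3}$$

**Assumption 2**: The data consist of $m$ independent pairs of snapshots. The two injection vectors of pair $j$ are independent draws from one product law, which may depend on $j$. Under each such law, $|s_a|\le\sigma$ and $\operatorname{Var}(s_a)=\mathbb E|s_a-\mathbb Es_a|^2\ge\sigma^2/\kappa$ for every load bus $a$.

**Assumption 3**: We have $\sigma\max_a\sum_k|Z_{ak}|\le4/25$, and the grid operates at the solution of (3) with $\|V-\mathbf1\|_\infty\le1/5$.

Assumption 2 allows discrete loads and changing statistics. Our error bounds also hold if it is satisfied conditionally on common drivers, such as weather, that stay fixed during a pair. Assumption 3 is the solvability condition of [11] with $4/25$ in place of $1/4$. It does not require light loading.

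**Potentials**: Let $x$ be a vector on all buses with zero sum. Its *potential* $g=g[x]$ has $g_0=0$ and equals $Zx$ on the load buses. Then
$$\mathcal Lg=x,\qquad x^T(V-\mathbf1)=g^TI. \tag{4}$$
A vector on the load buses is extended to a zero-sum vector through its entry at bus $0$.

**Lemma 1.** *Let $g=g[x]$, and let $\psi$ be any function on the buses. Then:*

*(a) $\|x\|\le2\Delta\kappa\|g\|$.*

*(b) $|\psi^Tx|^2\le\sqrt2\,\kappa^2\,\|\nabla\psi\|^2\,\|g\|\,\|x\|$.*

*(c) $\|g\|_\infty^2\le12\|x\|_1\|g\|_1$ and $\|g\|_\infty^3\le24\|x\|_1\|g\|^2$.*

*Proof.* Part (a) holds because $\|\mathcal L\|\le2\Delta\kappa$. For (b), summation by parts gives
$$\psi^Tx=\sum_{(ab)}y_{ab}(\psi_a-\psi_b)(g_a-g_b). \tag{5}$$
Apply Cauchy–Schwarz, and use $\|\nabla g\|^2\le\sqrt2|g^*x|$ from (2).

For (c), put $\alpha=\|g\|_\infty>0$. Follow a simple path from a maximizer of $|g|$ to bus $0$, and let $\ell$ be the number of steps until $|g|\le\alpha/2$ first holds. Then
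$$\alpha^2/4\le\ell\|\nabla g\|^2\le\sqrt2\,\ell\alpha\|x\|_1,$$
so $\ell\ge\alpha/(6\|x\|_1)$. The first $\ell$ buses of the path have $|g|>\alpha/2$, which gives both bounds. ∎

**Lemma 2.** *Under Assumptions 1 and 3:*

*(a) $\sigma\le\Delta\kappa/n$, and each column of $Z$ has norm at most $\sigma^{-3/4}$.*

*(b) If $\|s\|_\infty\le\sigma$, then (3) has exactly one solution with $\|V-\mathbf1\|_\infty\le1/5$.*

*(c) There are fixed symmetric nonnegative matrices $B,M$ such that any two such solutions satisfy, entrywise,*
$$\big|I-I'-(\bar s-\bar s')/\bar V\big|\le B|s-s'|,\qquad \big|I-I'-(\bar s-\bar s')\big|\le M|s-s'|. \tag{6}$$
*Each column of $B$ has norm at most $3\sigma^{1/4}$, and $\|M\|\le2/3$.*

*Proof.* (a) Column $k$ of $Z$ is the potential $g$ of $\delta_k-\delta_0$. Evaluating $\mathcal Lg$ at bus $0$ gives $\sum_{a\sim0}y_{0a}Z_{ak}=1$. Summing over $k$ gives $n\le\Delta\kappa/\sigma$. Next, $\|g\|_1\le4/(25\sigma)$, so Lemma 1(c) gives $\|g\|_\infty\le2\sigma^{-1/2}$. Hence $\|g\|^2\le\|g\|_\infty\|g\|_1\le\sigma^{-3/2}$.

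(b) The map $V\mapsto\mathbf1+Z(\bar s/\bar V)$ sends the set $\|V-\mathbf1\|_\infty\le1/5$ to itself. It contracts the maximum norm by the factor $\frac4{25}\cdot\frac{25}{16}=\frac14$.

(c) Let $A=\frac{25}{16}\sigma|Z|$, with moduli taken entrywise. It is symmetric with row sums at most $1/4$, so $\|A\|\le1/4$. We have
$$I-I'=(\bar s-\bar s')/\bar V+\bar s'\,(1/\bar V-1/\bar V').$$
The last term is bounded entrywise by $A|I-I'|$. Therefore $|I-I'|\le\frac54(\mathrm{Id}-A)^{-1}|s-s'|$.

The first inequality in (6) follows with $B=\frac54(\mathrm{Id}-A)^{-1}A$. Here $\|B\|\le5/12$, and by (a) the columns of $B$ have norm at most $\frac53\cdot\frac{25}{16}\sigma^{1/4}$. Since $|1/\bar V_a-1|\le1/4$, the second inequality holds with $M=B+\frac14\mathrm{Id}$. ∎

## III. Voltage Statistics from AC Power Flows

Assumptions 1–3 are in force throughout Sections III–V. By (4), every linear statistic of the voltages has the form $F=g^TI$, up to a constant. This is a nonlinear function of the loads. We study it directly as such, so neither a voltage density nor a Jacobian determinant is needed.

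**Lemma 3.** *Let $g\ne0$, and let $F=g^TI$ under any of the laws in Assumption 2. For all $r\ge0$ and $\zeta\in\mathbb C$:*

*(a) $\mathbb P(|F-\mathbb EF|\ge r\sigma\|g\|)\le4e^{-cr^2}$.*

*(b) $c\sigma^2\|g\|^2\le\operatorname{Var}F\le C\sigma^2\|g\|^2$.*

*(c) $\mathbb P(|F-\zeta|\le r\sigma)\le C(r+\|g\|_\infty)/\|g\|$.*

*Proof.* Put $e=M|g|$, so that $\|e\|\le\frac23\|g\|$. Write $s^{k\to u}$ for $s$ with entry $k$ replaced by $u$. By (6),
$$\big|F(s^{k\to u})-F(s^{k\to u'})-g_k(\bar u-\bar u')\big|\le e_k|u-u'|. \tag{7}$$
Thus changing $s_k$ moves $F$ by at most $2\sigma(|g_k|+e_k)$. The bounded differences inequality [16], applied to the real and imaginary parts, gives (a). The upper bound in (b) follows.

For any bounded function $H$ of independent variables, orthogonality gives
$$\sum_k\operatorname{Var}\big(\mathbb E[H\mid s_k]\big)\le\operatorname{Var}H. \tag{8}$$
By (7), the $k$th term for $H=F$ is at least $(|g_k|-e_k)_+^2\,\sigma^2/\kappa$. Since $\|(|g|-e)_+\|\ge\|g\|/3$, this proves (b).

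Part (c) is a nonlinear estimate of Littlewood–Offord type. Call $k$ *good* if $e_k\le\frac45|g_k|$. The other indices carry at most $\frac{25}{36}$ of $\|g\|^2$.

Let $u,u'$ be independent copies of $s_k$. We have $\mathbb E|u-u'|^2\ge2\sigma^2/\kappa$ and $|u-u'|\le2\sigma$. Hence $|u-u'|\ge\sigma/\sqrt\kappa$ with probability at least $1/(4\kappa)$. As $\cos(\pi/8)>0.9$, there is an eighth root of unity $\omega_k$ for which the event
$$E_k=\Big\{|u-u'|\ge\sigma/\sqrt\kappa,\quad \operatorname{Re}\big(\omega_kg_k(\bar u-\bar u')\big)\ge0.9\,|g_k||u-u'|\Big\}$$
has probability at least $1/(32\kappa)$. A single value $\omega$ is shared by a set $\mathcal K$ of good indices with $\sum_{\mathcal K}|g_k|^2\ge\|g\|^2/27$.

Let $p$ be the probability in (c), and put $R=\sigma(r+4\|g\|_\infty)$. Let $H$ be $\operatorname{Re}(\omega(F-\zeta))$ clipped to $[-R,R]$. Fix $k\in\mathcal K$ and $(u,u')\in E_k$. By (7), $H(s^{k\to u})-H(s^{k\to u'})\ge0$ for every $s$. If $|F(s)-\zeta|\le r\sigma$, neither value is clipped, and the difference is at least $0.1\,\sigma|g_k|/\sqrt\kappa$. Averaging over $s$ gives
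$$\mathbb E[H\mid s_k=u]-\mathbb E[H\mid s_k=u']\ge0.1\,p\,\sigma|g_k|/\sqrt\kappa .$$
So the $k$th term of (8) is at least $cp^2\sigma^2|g_k|^2$. Summing over $\mathcal K$ yields $cp^2\sigma^2\|g\|^2\le R^2$. ∎

**Graphical Model**: Let $W^j$ be the difference of the two voltage vectors in pair $j$. For vectors $x,h$ on the load buses, define
$$Q(x,h)=\frac1{2m\sigma^2}\sum_{j=1}^m\mathbb E\big[(x^TW^j)\overline{(h^TW^j)}\big],\qquad Q(x)=Q(x,x).$$
Lemmas 1(a) and 3(b) give
$$c\|Zx\|^2\le Q(x)\le C\|Zx\|^2,\qquad \|x\|\le C\|Zx\|. \tag{9}$$
The next lemma is a second-order AC counterpart of the two-hop model of [1]. Its error depends on the size of one load, not on the total loading.

**Lemma 4.** *Put $\tau=1/(10\Delta^2\kappa^3)$. For each load bus $b$ there is a vector $x^\circ$ with $x_b^\circ=1$ and $Q(x^\circ)\le C$ such that:*

*(a) It has at most $\Delta^2$ other nonzero entries. They lie in $\mathcal A(b)$ or in $\mathcal A(k)$ for some $k\in\mathcal A(b)$.*

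*(b) $|Q(x^\circ,h)|\le C\sigma^{1/4}\|Zh\|$ whenever $h_b=0$.*

*(c) $\operatorname{Re}x_a^\circ\ge0$ if $a\notin\mathcal A(b)$, and $\operatorname{Re}x_a^\circ\le-2\tau$ if $(ab)$ is a line on no triangle.*

*Proof.* Fix one of the load laws. Put $\mu_k=1/\mathbb E\bar V_k$ and $F=g^TI$. Lemmas 2(a) and 3(b) give $\operatorname{Var}V_k\le C\sigma^{1/2}$, so
$$\mathbb E|1/\bar V_k-\mu_k|^2\le C\sigma^{1/2}. \tag{10}$$
Write $\operatorname{Cov}(X,F)=\mathbb E(X-\mathbb EX)\overline{(F-\mathbb EF)}$. Since $I_k=\bar s_k/\bar V_k$, Cauchy–Schwarz gives
$$\operatorname{Cov}(I_k,F)=\mu_k\operatorname{Cov}(\bar s_k,F)+O(\sigma^{9/4}\|g\|).$$
Let $s'$ be $s$ with entry $k$ resampled. Then
$$\operatorname{Cov}(\bar s_k,F)=\tfrac12\,\mathbb E\big[(\bar s_k-\bar s_k')\,\overline{(F(s)-F(s'))}\big].$$
By the first inequality in (6) and by (10), $F(s)-F(s')$ differs from $g_k\mu_k(\bar s_k-\bar s_k')$ by at most $C\sigma^{5/4}\|g\|$ in root mean square. Therefore
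$$\sigma^{-2}\operatorname{Cov}(I_k,g^TI)=\nu_k\bar g_k+O(\sigma^{1/4}\|g\|), \tag{11}$$
where $\nu_k=|\mu_k|^2\operatorname{Var}(s_k)/\sigma^2$ lies in $[\frac{25}{36\kappa},\frac{25}{16}]$.

From now on, let $\nu_k$ denote the average of this quantity over the $m$ laws. Define
$$\Theta_{ab}=\sum_{k=1}^n\frac{Y_{ak}\bar Y_{bk}}{\nu_k},\qquad g_k^\circ=\frac{\bar Y_{bk}}{\nu_k\Theta_{bb}},\qquad x^\circ=Yg^\circ .$$
Then $x_a^\circ=\Theta_{ab}/\Theta_{bb}$, which gives $x_b^\circ=1$ and (a). By (1), $8/25\le\Theta_{bb}\le3\Delta^2\kappa^3$. Hence $\|g^\circ\|_1\le C$ and $Q(x^\circ)\le C$.

Averaging (11) over the laws, with $g=Zh$, gives
$$Q(x^\circ,h)=\sum_kg_k^\circ\nu_k\overline{(Zh)_k}+O(\sigma^{1/4}\|Zh\|)=\frac{\bar h_b}{\Theta_{bb}}+O(\sigma^{1/4}\|Zh\|).$$
This proves (b).

If $a\ne b$ is not adjacent to $b$, each nonzero term of $\Theta_{ab}$ is $y_{ak}\bar y_{bk}/\nu_k$, whose real part is nonnegative by (1). If $(ab)$ is a line on no triangle, then
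$$\Theta_{ab}=-\frac{y_{ab}\bar Y_{bb}}{\nu_b}-\frac{Y_{aa}\bar y_{ab}}{\nu_a}.$$
By (1), its real part is at most $-|y_{ab}|^2(1/\nu_a+1/\nu_b)\le-16/25$. Dividing by $\Theta_{bb}$ proves (c). ∎

## IV. Counting Candidate Neighborhoods

Let $b$ be a load bus. Let $S$ be a set of between $1$ and $\Delta$ other buses, possibly including the substation. A *star* on $(b,S)$ is a vector
$$x=\sum_{a\in S}w_a(\delta_b-\delta_a),\qquad w_a\in\mathcal Y .$$
Let $\rho_b(S)$ be the minimum of $\|g[x]\|$ over these stars. By Lemma 3(b), $\sigma\rho_b(S)$ is comparable to the smallest standard deviation of a Kirchhoff residual formed with $S$. The true neighbors with their true admittances give $g=\delta_b$.

We need a cutoff function for planar graphs. Its proof uses the circle packing theorem [17]: a finite simple planar graph can be represented by closed discs with disjoint interiors, so that adjacent vertices have tangent discs.

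**Lemma 5.** *Let $\mathcal G$ be planar, let $\mathcal C$ be a set of buses, and let $2\le k\le|\mathcal C|$. There is a function $\psi$ with values in $[0,1]$ and $\|\nabla\psi\|^2\le32\Delta$, which equals $1$ at $k$ or more buses of $\mathcal C$ and is nonzero at no more than $9k$ of them.*

*Proof.* Take a packing by discs $O_a$ with centers $o_a$ and radii $r_a$. Translate and scale it so that the unit disc is a smallest closed disc containing at least $k$ centers from $\mathcal C$. Put $\Psi(z)=\min\{1,(2-|z|)_+\}$ and $\psi_a=\Psi(o_a)$.

The square $[-2,2]^2$ splits into nine squares, each contained in a disc of radius $2\sqrt2/3<1$. Each therefore holds fewer than $k$ centers from $\mathcal C$. This proves the two counts.

Let $\xi_a$ be the oscillation of $\Psi$ between $o_a$ and the points of $O_a$. Then $\xi_a\le\min(r_a,1)$, and $\xi_a=0$ unless $O_a$ meets $\{|z|\le2\}$. If it does, $O_a$ contains a disc of radius $\min(r_a,1)$ inside $\{|z|\le4\}$. Comparing areas gives $\sum_a\xi_a^2\le16$. Tangency gives $|\psi_a-\psi_b|\le\xi_a+\xi_b$ on every line, so $\|\nabla\psi\|^2\le2\Delta\cdot16$. ∎

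**Theorem 1.** *For every load bus $b$ and every $t\ge1$, at most $Ct^\gamma$ sets $S$ have $\rho_b(S)\le t$, where*

- *$\gamma=2\Delta(\Delta+1)$ if $\mathcal G$ is planar;*
- *$\gamma=2d\Delta/(4-d)$ if $\mathcal G$ has growth exponent $d<4$.*

*Proof.* **Planar grids.** A *sunflower* is a family of sets whose pairwise intersections all equal one core. The parts outside the core are its petals. By [18], any family of more than $q!\,(N-1)^q$ distinct sets of size $q$ contains a sunflower with $N$ members. It thus suffices to show that a sunflower $S_1,\dots,S_N$ of distinct sets of equal size, all with $\rho_b(S_l)\le t$, has $N\le Ct^{2\Delta+2}$. We may assume $N\ge2$, so the petals are nonempty.

Choose a star $x_l$ on $(b,S_l)$ with $\|g[x_l]\|\le t$. Let $S^+$ be the core together with $b$, so $|S^+|\le\Delta$. Put $\theta=\theta_0/t$, where $\theta_0\le1/5$ is a small constant. The restrictions of the $x_l$ to $S^+$ lie in a bounded set of real dimension at most $2\Delta$. Hence some $N'\ge c\theta^{2\Delta}N$ of them are within $\ell^1$-distance $\theta$ of each other. Keep only these. It remains to show that $N'\le Ct^2$, and we may assume $N'\ge36$.

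Apply Lemma 5 to the union of the remaining petals, with $k=\lfloor N'/18\rfloor$. Let $J_0$ index the petals on which $\psi$ vanishes. Let $J_1$ index the petals on which it takes the value $1$ somewhere. Then $|J_0|\ge N'/2$ and $|J_1|\ge k/\Delta$. Define
$$x=\frac1{|J_0|}\sum_{l\in J_0}x_l-\frac1{|J_1|}\sum_{l\in J_1}x_l .$$
By linearity, $\|g[x]\|\le2t$. The part of $x$ on $S^+$ has $\ell^1$-norm at most $\theta$. The petals are disjoint, so $\|x\|\le\theta+C/\sqrt{N'}$.

The petals in $J_0$ contribute nothing to $\psi^Tx$. By (1), those in $J_1$ contribute at least $1/\sqrt2$ to $\operatorname{Re}(e^{\mathrm i\pi/4}\psi^Tx)$. Hence $|\psi^Tx|\ge1/\sqrt2-\theta\ge1/2$. Lemma 1(b) now gives
$$\frac14\le64\sqrt2\,\kappa^2\Delta\,t\Big(\frac{\theta_0}t+\frac C{\sqrt{N'}}\Big).$$
Choose $\theta_0$ so that its term is at most $1/8$. Then $N'\le Ct^2$.

**Grids of growth exponent $d<4$.** Let $R\ge1$ be an integer, and suppose $S$ has a member more than $4^\Delta R$ hops from $b$. Let $x$ be a star on $(b,S)$, and put $g=g[x]$. Among the $\Delta$ ranges $(r,4r]$ with $r=R,4R,\dots,4^{\Delta-1}R$, one contains the distance of no member of $S$. Fix this $r$.

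Define two piecewise linear functions of the distance from $b$:

- $\psi$ equals $1$ up to $2r$ and $0$ from $3r$ on;
- $\chi$ equals $1$ on $[2r,3r]$ and $0$ outside $(r,4r)$.

Both change by at most $1/r$ along a line. Also $\chi x=0$ and $\|\nabla\psi\|^2\le Cr^{d-2}$.

We first prove a discrete Caccioppoli inequality for $f=\chi g$. For any two buses $a,k$,
$$(g_a-g_k)(\chi_a^2\bar g_a-\chi_k^2\bar g_k)=|f_a-f_k|^2+(\chi_a-\chi_k)(g_a\bar f_k-g_k\bar f_a),$$
and
$$g_a\bar f_k-g_k\bar f_a=g_a(\bar f_k-\bar f_a)+\bar g_a\big(f_a-f_k-(\chi_a-\chi_k)g_k\big).$$
Multiply the first identity by $y_{ak}$ and sum over lines. The left side becomes $\sum_a\chi_a^2\bar g_ax_a=0$. Using (2) and the second identity,
$$\|\nabla f\|^2\le C\big(\|g\|\,\|\nabla f\|/r+\|g\|^2/r^2\big).$$
Hence $\|\nabla f\|\le C\|g\|/r$.

Now $\psi^Tx=\sum_{a\in S}w_a(1-\psi_a)$. By (1), the distant member of $S$ forces its modulus to be at least $1/\sqrt2$. We have $f=g$ at both ends of every line along which $\psi$ changes. So (5) gives
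$$1/\sqrt2\le\kappa\|\nabla\psi\|\,\|\nabla f\|\le Cr^{(d-4)/2}\|g\| .$$
Thus $\rho_b(S)\ge cR^{(4-d)/2}$. Every set with $\rho_b(S)\le t$ therefore lies within $Ct^{2/(4-d)}$ hops of $b$. The growth bound completes the count. ∎

## V. Screening and Regression based Topology Learning

Let $\tilde W^j$ be the measured value of $W^j$, with $\tilde W_0^j=0$. Put
$$\hat Q(x)=\frac1{2m\sigma^2}\sum_j|x^T\tilde W^j|^2 .$$

---

**Algorithm 1: Topology Learning under AC Power Flow**

**Input:** $\tilde W^1,\dots,\tilde W^m$ and the bounds $\Delta,\kappa,\sigma$.

1. For each load bus $b$, accept a set $S$ if some star $x$ on $(b,S)$ has $|x^T\tilde W^j|\le3\sigma$ for all $j$. Let $\mathcal N(b)$ be the set of load buses that occur in accepted sets.
2. Let $\mathcal N_2(b)$ be the union of $\mathcal N(b)$ and the sets $\mathcal N(k)$ for $k\in\mathcal N(b)$, with $b$ removed.
3. For each $b$, let $\hat x$ minimize $\hat Q$ over vectors with $x_b=1$ and at most $\Delta^2$ other nonzero entries, all in $\mathcal N_2(b)$.
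4. Set $\hat{\mathcal A}(b)=\{a:\operatorname{Re}\hat x_a<-\tau\}$, where $\tau=1/(10\Delta^2\kappa^3)$.

**Output:** the pairs $(ab)$ with $a\in\hat{\mathcal A}(b)$ and $b\in\hat{\mathcal A}(a)$.

---

We say that the algorithm *succeeds at* $b$ if $\hat{\mathcal A}(b)\subseteq\mathcal A(b)$ and $\hat{\mathcal A}(b)$ contains every $a\in\mathcal A(b)$ for which $(ab)$ lies on no triangle. In a triangle-free grid, success means $\hat{\mathcal A}(b)=\mathcal A(b)$.

**Theorem 2.** *There is $\epsilon_0=\epsilon_0(\Delta,\kappa)>0$ with the following property. Let Assumptions 1–3 hold with $\sigma\le\epsilon_0$. Let every voltage reading have an arbitrary error of modulus at most $\epsilon_0\sigma$. Then, for every load bus $b$:*

*(a) If $\mathcal G$ is planar or has growth exponent $d<4$, Algorithm 1 fails at $b$ with probability at most $Ce^{-cm}$.*

*(b) For any $\mathcal G$, it fails at $b$ with probability at most $Cn^{\Delta^2}e^{-cm}$.*

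By Lemma 2(a), the condition $\sigma\le\epsilon_0$ is automatic once $n\ge\Delta\kappa/\epsilon_0$.

*Proof.* **Step 1: The true neighbors are always accepted.** Every star has $\|x\|_1\le2\Delta\kappa$. For small $\epsilon_0$, meter errors therefore change $x^TW^j$ by at most $\sigma/2$. For the true star at $b$, $x^TW^j$ is a difference of two values of $I_b$, so its modulus is at most $5\sigma/2$. Hence $\mathcal A(b)\subseteq\mathcal N(b)$ for every $b$. By Lemma 4(a), $x^\circ$ is feasible in line 3 of the algorithm.

**Step 2: A set with a large residual is rarely accepted.** Fix $S$ with $t=\rho_b(S)\ge1$. Let $x$ be a fixed star on $(b,S)$, with potential $g$. Lemma 1(c) gives $\|g\|_\infty\le C\|g\|^{2/3}$. Condition on one snapshot of pair $j$, and apply Lemma 3(c) to the other. This gives
$$\mathbb P(|x^TW^j|\le4\sigma)\le Ct^{-1/3}. \tag{12}$$

The accepting star may depend on the data, so (12) does not apply to it directly. Let $K_j$ be the set of weights $w\in\mathcal Y^S$ whose star satisfies $|x^TW^j|\le4\sigma$. These are compact convex sets in dimension at most $2\Delta$. If $S$ is accepted, their intersection is nonempty. Let $w^\star$ be its point of least norm.

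Put $q=2\Delta+1$, and assume $m\ge2q$. The convex sets $K_j\cap\{\|w\|<\|w^\star\|\}$ have no common point. By Helly's theorem, some $q$ of them have none. Thus $w^\star$ is the point of least norm of $\bigcap_{j\in J}K_j$ for some set $J$ of $q$ pairs.

For fixed $J$, that point is independent of the other pairs. By (12),
$$\mathbb P(S\text{ is accepted})\le\binom mq\,(Ct^{-1/3})^{m-q}\le t^{-m/8} \tag{13}$$
whenever $t\ge t_0$, for a large enough constant $t_0\ge3$.

**Step 3: The candidate lists have bounded size.** Assume the hypothesis of (a). We may also assume $m\ge\max\{2q,\,8(\gamma+1)\}$, since smaller $m$ are covered by enlarging $C$. By Theorem 1 and (13), the probability that some set with $\rho_b(S)>t_0$ is accepted is at most
$$\sum_{l\ge0}C(2^{l+1}t_0)^\gamma(2^lt_0)^{-m/8}\le Ce^{-m/8}.$$
The union of all sets with $\rho_b(S)\le t_0$ is deterministic, and it has bounded size by Theorem 1. Apply the same estimate at each load bus of this union. With probability at least $1-Ce^{-m/8}$, it follows that $\mathcal N_2(b)$ lies in a deterministic set $\mathcal N^\circ$ of at most $C$ load buses.

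For (b), we instead take $\mathcal N^\circ$ to be all load buses other than $b$.

**Step 4: The empirical form is accurate.** Let $\lambda\in(0,1/2)$ be a constant to be chosen. Fix $S\subseteq\mathcal N^\circ$ with $|S|\le\Delta^2$. Take a $Q$-orthonormal basis $(x_l)$ of the vectors supported on $S\cup\{b\}$.

By (9) and Lemma 3(a), the centered variables $x_l^TW^j/\sigma$ have bounded sub-Gaussian norms. Their pairwise products therefore have bounded subexponential norms. Apply Bernstein's inequality [16] to each entry of the empirical Gram matrix. With probability at least $1-Ce^{-cm}$, the error-free version of $\hat Q$ is within a factor $1\pm\lambda/3$ of $Q$ on this subspace.

Meter errors change $\hat Q(x)^{1/2}$ by at most $\sqrt2\,\epsilon_0\|x\|_1\le C\epsilon_0Q(x)^{1/2}$. If $\epsilon_0$ is small relative to $\lambda$, we obtain
$$|\hat Q(x)-Q(x)|\le\lambda Q(x) \tag{14}$$
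on the subspace. A union bound makes (14) hold for all such $S$. There are at most $C$ of them in case (a), and at most $n^{\Delta^2}$ in case (b).

**Step 5: The signs are correct.** On the events of Steps 3 and 4, the inequality $\hat Q(\hat x)\le\hat Q(x^\circ)$ gives
$$Q(\hat x)-Q(x^\circ)\le4\lambda Q(x^\circ)\le C\lambda .$$
Put $h=\hat x-x^\circ$, so that $h_b=0$. By (9) and Lemma 4(b),
$$Q(\hat x)-Q(x^\circ)=Q(h)+2\operatorname{Re}Q(x^\circ,h)\ge c\|Zh\|^2-C\sigma^{1/4}\|Zh\| .$$
Hence $\|h\|_\infty\le C\|Zh\|\le C(\sqrt\lambda+\epsilon_0^{1/4})$. This last constant depends only on $\Delta$ and $\kappa$. Choose $\lambda$, and then $\epsilon_0$, so that the bound is less than $\tau$. Lemma 4(c) now shows that the algorithm succeeds at $b$. ∎

**Corollary 1.** *Under the hypotheses of Theorem 2, let $\mathcal G$ be triangle-free and let $0<\epsilon\le1/2$. The following statements about lines between load buses hold with probability at least $1-\epsilon$.*

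*(a) If $\mathcal G$ is planar or has growth exponent $d<4$, and $m\ge C\log(1/\epsilon)$, then at most $\epsilon n$ lines are missing or spurious.*

*(b) For any $\mathcal G$, if $m\ge C\log(n/\epsilon)$, then all lines are recovered exactly.*

*Proof.* Every wrong pair has an endpoint at which the algorithm fails. Each bus lies in at most $\Delta+\Delta^2$ wrong pairs. In case (a), the expected number of wrong pairs is thus at most $Cne^{-cm}$, and Markov's inequality applies. Case (b) follows from a union bound over the buses. ∎

**Working**: The two stages have different roles. Screening uses Kirchhoff's law to reduce $n$ candidates to a bounded list, which always contains the true neighbors. Regression then uses the independence of the loads to decide within that list. Regression over all buses costs the factor $n^{\Delta^2}$ in Theorem 2(b), and screening removes it.

**Complexity**: Screening solves $O(n^{\Delta+1})$ convex feasibility problems, each in at most $2\Delta$ real unknowns. For $\Delta=3$, this matches the order $n^4$ of the tests in [1] when no candidate lines are given. Regression solves at most $n^{\Delta^2}$ least-squares problems per bus, and only a bounded number on the event of Step 3. The running time is polynomial for fixed $\Delta$.

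## VI. Limits on the Number of Samples

The following bounds apply to every estimator, even with error-free readings.

**Theorem 3.** *(a) For every $n$ divisible by $3$, there is a family of radial grids satisfying Assumptions 1–3 with $\Delta=3$ and $\kappa=4$, with the following property. For a uniformly random member, the expected fraction of load buses with a wrongly estimated neighborhood is at least $16^{-m}/6$. The probability of exact recovery is at most $(1-16^{-m}/2)^{n/3}$.*

*(b) Let $d\in\{4,5\}$, and let $n=L^d$ be large. There is a family of triangle-free grids of growth exponent $d$, satisfying Assumptions 1–3 with $\Delta=11$ and $\kappa=2$, with the following property. Suppose an estimator outputs at most $2dn$ pairs and, on every member, finds half of the $dn$ lines between load buses with probability at least $1/2$. Then $m\ge c\log n/\log\log n$ if $d=4$, and $m\ge c\log n$ if $d=5$.*

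*Proof.* All admittances equal $1$. Then $0\le Z_{ak}\le n$, since $Z_{ak}$ is at most the effective resistance from bus $k$ to bus $0$. We take $\sigma=n^{-4}$, so Assumption 3 holds.

(a) Start with a path of $n/3$ load buses leaving the substation. To each of them attach a pendant path of two labeled buses, placed in uniformly random order. Each injection is $0$ or $-\sigma$ with equal probability.

Call a pendant path *silent* if both its loads vanish in all $2m$ snapshots. These events are independent, and each has probability $16^{-m}$. A silent path carries no current, so the data do not depend on its order. Given the loads and the orders of the other paths, the orders of the silent paths remain independent and uniform. Each is guessed wrongly with probability at least $1/2$, and all are guessed correctly with probability at most $2^{-\#\text{silent}}$. Taking expectations gives both bounds.

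(b) Attach the substation to vertex $1$ of the torus $\mathbb Z_L^d$. Relabel the load buses by a uniformly random permutation $\Pi$. Let the injections be independent and uniform on the disc of radius $\sigma$. Write $U$ for the voltages before relabeling, $u$ for their average, and $T$ for the Laplacian of the torus.

The eigenvalues of $T$ are $\sum_l4\sin^2(\pi k_l/L)\ge16\|k\|^2/L^2$, where $|k_l|\le L/2$. By symmetry, the pseudoinverse satisfies
$$\|T^+\delta_a\|^2\le CL^{4-d}\sum_{k\ne0}\|k\|^{-4}\le\Lambda$$
for every $a$. Here $\Lambda=C\log n$ if $d=4$, and $\Lambda=C\ge2$ if $d=5$.

Kirchhoff's law gives
$$U-u\mathbf1=\sum_aI_a\,T^+(\delta_a-\delta_1).$$
Moreover, $\|U-\mathbf1\|_\infty\le\frac54\sigma n^2$, so $|I_a-\bar s_a|\le2\sigma^2n^2$. The $s_a$ are independent and centered. Hence
$$\mathbb E\|U-u\mathbf1\|^2\le Cn\Lambda\sigma^2,\qquad \sqrt n\,|u-1|\le2\sigma n^{5/2}.$$
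Both quantities are unchanged by relabeling. Let $\mathsf H$ denote differential entropy. Gaussian vectors maximize $\mathsf H$ for a given second moment [19], so one observed snapshot satisfies
$$\mathsf H(V)\le(n-1)\log(C\Lambda\sigma^2)+\log(C\sigma^2n^5).$$

In the operating range, (3) expresses $s$ as a $C$-Lipschitz function of $U$. The density of $U$ is therefore at most $(C/\sigma^2)^n$. This gives $\mathsf H(V\mid\Pi)=\mathsf H(U)\ge n\log(c\sigma^2)$. The snapshots are independent given $\Pi$. So the mutual information between $\Pi$ and all the data is at most $Cmn\log\Lambda$.

Now fix an output of at most $2dn$ pairs. Any half of the torus lines contains a matching of size $k=\lceil n/8\rceil$. There are at most $2^{dn}$ such matchings. A given one is mapped into the output by $\Pi$ with probability at most $(4dn)^k/(n/2)^{2k}$. Hence a fixed output succeeds with probability at most
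$$p=2^{dn}(16d/n)^k\le e^{-cn\log n}.$$
Fano's inequality, in its form for approximate recovery (cf. [10]), bounds the success probability of any estimator by
$$\frac{Cmn\log\Lambda+\log2}{\log(1/p)} .$$
This is at least $1/2$ only if $m\ge c\log n/\log\Lambda$. ∎

Part (a) shows that both sample bounds in Corollary 1 have the optimal order, in $\epsilon$ and in $n$ respectively. Part (b) shows that the condition $d<4$ cannot be relaxed to $d\le4$.

## VII. Conclusion

Under Assumptions 1–3, with small individual loads and accurate readings, the graphical approach of [1] has a finite-sample counterpart for the exact AC equations on meshed grids. For planar grids, and for grids of growth exponent below four, the number of snapshots needed to learn a neighborhood does not depend on the size of the grid. At growth exponent four this ceases to be true.

The results have several limits. Lines on triangles may be missed. Every load bus must carry a fluctuating load and a phasor meter. Meter errors must be small compared with the voltage drop that one load causes across one line. We have not optimized the constants, which are large, and we report no simulations. Whether a bounded sample size persists with voltage magnitudes alone, or with unmetered buses, is not settled here.
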